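# The Cost of Unbiased Causal Effect Estimation with Partial Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian instrumental variable model, no dataset of fixed size admits an unbiased estimator of the causal effect. We ask whether unbiasedness can be bought with cheap partial samples of the instrument and the treatment, without measuring another outcome. If batches are requested until a first-stage test is significant, an explicit estimator is exactly unbiased and has finite variance. Neither the first-stage sign nor any covariance needs to be known. We then determine the cost as the instrument strength $\mu$ tends to zero. For a polynomially growing $K$, inflating the oracle variance by at most $K(\mu^{-2})$ takes of order $\int_1^{\mu^{-2}}du/K(u)$ partial samples in expectation. This gives an integral test for what a bounded expected budget can achieve. A constant inflation takes of order $\mu^{-2}\log\log(1/|\mu|)$ samples, and we find the sharp constant. In large samples, unbiasedness is free to first order.

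**Keywords:** Causal Effect Estimation · Experimental Design · Weak Instruments · Unbiased Estimation

## 1 Introduction

Causal effect estimates are often averaged over sites, subgroups or studies before a decision is made. Averaging reduces noise but leaves a common bias in place. This matters for instrumental variable (IV) methods, whose estimators divide by a noisy first-stage coefficient. Mareis [10] proposed to stabilize this denominator by purchasing partial samples that omit the outcome, and optimized an asymptotic variance under a budget. Front-door models are treated in [11]. The ratio estimator underlying [10] is described there as unbiased. It is consistent, but it has no mean. In this paper, we study whether partial samples can deliver exact unbiasedness, and how many are needed.

For fixed sample sizes, Hirano and Porter [9] showed that unbiased IV estimation is impossible. Andrews and Armstrong [2], building on [14], obtained an unbiased estimator when the first-stage sign and the reduced-form covariance are known. They also proved that every unbiased estimator then has infinite variance. That a random sample size can remove bias is an old idea [8]. Randomized series and multilevel schemes apply it to reciprocals and other smooth functions of a mean [3,4,5,12]. Those works do not determine the optimal cost as the mean approaches zero, which is the weak instrument case. Our estimator has the telescoping form of such schemes, with terms obtained from a version of Stein's equation [13]. Our iterated logarithm bound adapts the classical argument for sequential tests, which goes back to Farrell [7].

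Section 2 defines sampling plans, and Section 3 constructs the estimator. Section 4 determines the optimal cost of a growing variance inflation, and Section 5 that of a constant one. Section 6 treats large budgets. All proofs are in Appendix A.

## 2 Setup

**Model 1.** The instrument $X_1$, treatment $X_2$ and outcome $X_3$ satisfy
$$X_1=\varepsilon_1,\qquad X_2=\lambda_{12}X_1+\varepsilon_2,\qquad X_3=\lambda_{23}X_2+\varepsilon_3,\qquad \varepsilon\sim N(0,\Omega),$$
where $\lambda_{12}\ne0$ and $\Omega=(\omega_{ij})$ is positive definite with $\omega_{12}=\omega_{13}=0$. All parameters are unknown.

The target is $\lambda_{23}$, and the *instrument strength* is $\mu=\lambda_{12}\sqrt{\omega_{11}/\omega_{22}}$. Regressing the outcome on $X_{12}=(X_1,X_2)$ gives $X_3=\beta_1X_1+\beta_2X_2+e$, where $e\sim N(0,s^2)$ is independent of $X_{12}$ and
$$\beta_1=-\lambda_{12}\frac{\omega_{23}}{\omega_{22}},\qquad s^2=\omega_{33}-\frac{\omega_{23}^2}{\omega_{22}},\qquad \lambda_{23}=\beta_2+\frac{\beta_1}{\lambda_{12}}.\tag{1}$$

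An initial dataset holds $n\ge4$ complete samples, with columns $z,x,y\in\mathbb R^n$ for $X_1,X_2,X_3$. As is usual in finite-sample IV theory [2], we treat its instrument values $z\neq0$ as fixed. All expectations are conditional on $z$.

A *plan* requests independent samples of $X_{12}$ and stops after $N$ of them, where $N$ is almost surely finite under every parameter. It then reports an estimate $\hat\lambda_{23}$. Its decisions may use all data seen so far and independent random numbers. The plan is *unbiased* if $\mathbb E\hat\lambda_{23}=\lambda_{23}$ throughout Model 1. We assess it by its *cost* $\mathbb EN$ and its *variance inflation*
$$R=\frac{\operatorname{Var}(\hat\lambda_{23})}{v_0},\qquad v_0=\frac{s^2}{\|z\|^2\lambda_{12}^2}.$$
The oracle variance $v_0$ is the Cramér–Rao bound when the distribution of $X_{12}$ is known. Whenever $\mu$ varies below, $z$, $\lambda_{23}$ and $\Omega$ stay fixed.

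No plan with bounded $N$ is unbiased, in line with [9]. Indeed, let $\lambda_{12}\to0$ while holding $\beta_1\ne0$, $\beta_2$, $s$, $\omega_{11}$ and $\omega_{22}$ fixed. The Gaussian densities of the data are dominated by a multiple of one model density with larger variances. Hence $\mathbb E|\hat\lambda_{23}|$ stays bounded, while $|\lambda_{23}|\to\infty$ by (1). A budget can therefore be imposed only in expectation.

## 3 Sampling until the First Stage Is Significant

By (1), it suffices to estimate $1/\lambda_{12}$ without bias. Consider one batch of $m\ge4$ partial samples with columns $x_1,x_2\in\mathbb R^m$, and set
$$\hat\lambda_{12}=\frac{x_1^\top x_2}{\|x_1\|^2},\qquad \rho=\frac{x_1^\top x_2}{\|x_1\|\|x_2\|},\qquad F=\frac{(m-1)\rho^2}{1-\rho^2}.$$
The usual level-$\alpha$ test of $\lambda_{12}=0$ rejects when $F$ exceeds its critical value $F_\alpha$. Let $g(\rho)=1$ on the rejection region and $g(\rho)=-\alpha/(1-\alpha)$ elsewhere. With $w(u)=(1-u^2)^{(m-3)/2}$, define
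$$A=\frac{\|x_1\|}{\|x_2\|}\left(\rho\, g(\rho)+\frac{m-2}{w(\rho)}\int_\rho^1g(u)w(u)\,du\right).\tag{2}$$

**Lemma 1 (Excess Power).** *Under Model 1, $A$ has finite variance and*
$$\mathbb EA=\frac1{\lambda_{12}}\cdot\frac{\mathbb P(F>F_\alpha)-\alpha}{1-\alpha}.$$
*If the test rejects, then $F/(1+F)\le\hat\lambda_{12}A\le1$.*

One batch thus recovers a fraction of $1/\lambda_{12}$ that is determined by the power of the test. Later batches supply the remainder.

Choose an integer $M\ge4$ and levels $(k+2)^{-2}\le\alpha_k\le3/4$. For $k=0,1,\dots$, the *doubling plan* requests a fresh batch of size $m_k=2^kM$ and tests it at level $\alpha_k$. It stops at the first index $\kappa$ whose test rejects. With $A_k$ computed from batch $k$ by (2), put
$$W_k=\prod_{j<k}\frac1{1-\alpha_j},\qquad D=\sum_{k=0}^{\kappa}W_kA_k,\qquad \hat\lambda_{23}=\hat\beta_2+\hat\beta_1D.$$
Here $\hat\beta_1,\hat\beta_2$ are the least squares coefficients of $y$ on $(z,x)$.

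**Theorem 1.** *Under Model 1, $\mathbb ED=1/\lambda_{12}$ and the doubling plan is unbiased. Both $\mathbb EN$ and $d=\lambda_{12}^2\operatorname{Var}(D)$ are finite, and*
$$\operatorname{Var}(\hat\lambda_{23})=\frac{n-2}{n-3}(1+d)\,v_0+d\left(\frac{\omega_{23}^2}{\omega_{22}^2}+\frac{s^2}{(n-3)\omega_{22}}\right).\tag{3}$$
*Moreover, $\mathbb EN\le\sum_{k\ge0}m_k/W_k$ for every parameter value.*

Since $\|z\|^{-2}$ is integrable, unbiasedness and finite variance also hold without conditioning on $z$. If the first batch has a large $F$-statistic, then $D$ is almost $1/\hat\lambda_{12}$ by Lemma 1. The correction matters only when the first stage is in doubt.

*Example 1.* For $M=4$ and $\alpha_k=3/4$, we have $\sum_km_k/W_k=8$. On average, eight partial samples suffice for an unbiased estimator with finite variance, whatever the parameters are. This variance is very large when the instrument is weak, which leads to the trade-off studied next.

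## 4 Weak Instruments under an Expected Budget

We call $K:[1,\infty)\to(0,\infty)$ a *profile* if $K(u)/u^2$ is non-increasing and $K(u)/u^\delta$ is non-decreasing for some $\delta>0$. It describes the inflation that is tolerated when $\mu^{-2}=u$.

**Theorem 2.** *Let $K$ be a profile. The following statements hold with constants $C,C'$ that do not depend on $\mu$.*

*(i) For all $0<|\mu|\le1$, the doubling plan with $1-\alpha_k=K(2^k)/K(2^{k+1})$ satisfies*
$$R\le CK(\mu^{-2}),\qquad \mathbb EN\le C\left(1+\int_1^{\mu^{-2}}\frac{du}{K(u)}\right).$$

*(ii) If an unbiased plan has $R\le CK(\mu^{-2})$ for all $0<|\mu|\le1$, then for each such $\mu$,*
$$1+\mathbb EN\ge\frac1{C'}\int_1^{\mu^{-2}}\frac{du}{K(u)}.$$

The doubling plan is therefore optimal up to a constant at all these strengths simultaneously. The proof of (ii) keeps the reduced-form covariance fixed and uses unbiasedness only for $\lambda_{12}>0$. The side information assumed in [2] would not lower the order of the cost.

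**Corollary 1 (Bounded Budget).** *Let $K$ be a profile. There is an unbiased plan whose cost is bounded over all of Model 1, and which has $R\le CK(\mu^{-2})$ for $0<|\mu|\le1$, if and only if*
$$\int_1^\infty\frac{du}{K(u)}<\infty .$$

*Example 2.* Take $K(u)=u(2+\log u)^a$ with $1\le a\le2$. A bounded expected budget can achieve a variance of order $\mu^{-4}\log^a(1/|\mu|)$ for $a>1$, but not for $a=1$.

*Example 3.* A constant level $\alpha$ corresponds to $K(u)=u^\delta$ with $\delta=-\log_2(1-\alpha)$. For $\alpha<1/2$, the variance is $O(|\mu|^{-2-2\delta})$ and the cost has the optimal order $|\mu|^{-2+2\delta}$. The conventional level $\alpha=0.05$ gives $\delta\approx0.074$.

## 5 Staying within a Constant of the Oracle

For constant $K$, the integral in Theorem 2 suggests a cost of order $\mu^{-2}$. The true cost is larger. Given a number $K>1$ and a standard normal $G$, define $c>0$ and $\Gamma(K)$ by
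$$\mathbb E\big[|G|\max(|G|,c)\big]=K,\qquad \Gamma(K)=\mathbb E\min(1,|G|/c).\tag{4}$$
The first expectation increases continuously from $1$ to $\infty$ with $c$, so $c$ is unique. For a plan, write
$$\bar R=\limsup_{\mu\to0}R,\qquad \bar N=\limsup_{\mu\to0}\frac{\mu^2\,\mathbb EN}{\log\log(1/|\mu|)}.$$

**Theorem 3.** *Let $K>1$, and fix $z$, $\lambda_{23}$ and $\Omega$.*

*(i) Every unbiased plan with $\bar R\le K$ has $\bar N\ge2\Gamma(K)$.*

*(ii) For every $\eta>0$, some unbiased plan has $\bar R\le K+\eta$ and $\bar N\le2\Gamma(K)+\eta$. If $n\ge n_0(K,\eta)$, a single plan achieves this for all $\lambda_{23}$ and $\Omega$.*

The plan in (ii) first inspects the outcomes. It buys partial samples with probability $\min(1,|t|/c)$, where $t$ is the $t$-statistic of $\hat\beta_1$. If $\hat\beta_1$ is small, an accurate value of $1/\lambda_{12}$ is worth little.

*Example 4.* We have $\Gamma(K)\to1$ as $K\downarrow1$, and $\Gamma(K)\sim2/(\pi K)$ as $K\to\infty$. For $K=2$, Equation (4) gives $c\approx2.49$ and $\Gamma(2)\approx0.32$. Accepting twice the oracle variance saves about two thirds of the leading cost.

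## 6 Large Budgets

We return to the regime of [10], where the parameters are fixed and $m\approx\gamma n$ partial samples are ordered in advance. Let $\bar\lambda_{12}$ be the least squares slope on all $n+m$ instrument–treatment pairs. Let $D'$ and $D''$ be independent averages, each over $\lceil n^{3/4}\rceil$ fresh runs of the plan in Example 1. Define
$$\tilde D=D'+D''-D'D''\bar\lambda_{12},\qquad \tilde\lambda_{23}=\hat\beta_2+\hat\beta_1\tilde D.$$

**Theorem 4.** *The estimator $\tilde\lambda_{23}$ is unbiased, and $\mathbb EN\le m+16\lceil n^{3/4}\rceil$ throughout Model 1. If $n\to\infty$, $m/n\to\gamma$ and $\|z\|^2/n\to\omega_{11}$, then*
$$n\operatorname{Var}(\tilde\lambda_{23})\longrightarrow\frac1{\omega_{11}\lambda_{12}^2}\left(\omega_{33}-\frac{\gamma}{1+\gamma}\,\frac{\omega_{23}^2}{\omega_{22}}\right).\tag{5}$$
*This limit is the Cramér–Rao bound for the allocation $\gamma$.*

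The budget can thus be allocated as in classical double sampling [6]. With prices $c_1>c_2$ for complete and partial samples, one minimizes (5) times $c_1+\gamma c_2$. The optimal $\gamma$ is positive exactly when $\omega_{23}^2/(\omega_{22}\omega_{33})>c_2/c_1$. Exact unbiasedness takes a vanishing share of the expected budget.

## 7 Conclusion

Partial measurements can remove the bias of IV estimation entirely while the number of outcome measurements stays fixed. The significance levels of the first-stage tests select a point on the optimal trade-off between cost and variance. Our lower bounds concern unbiasedness given the initial instrument values, and Lemma 1 relies on Gaussian errors. We leave open the sharp constants in Theorem 2, as well as inflations that diverge more slowly than every power.

## Appendix A: Proofs and Derivations

The constant $C$ may change from line to line and never depends on $\mu$.

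### Proof of Lemma 1

**Mean.** Let $J(\rho)=\int_\rho^1gw$, and let $\varphi(\rho)$ be the bracket in (2). Then $w\varphi=(m-2)J-\rho J'$. When $\lambda_{12}=0$, the density of $\rho$ is proportional to $w$ and $g(\rho)$ has mean zero. Hence $J(\pm1)=0$, and $J$ and $\varphi$ are odd.

Condition on $x_1$, and write $\theta=\lambda_{12}\|x_1\|$, $\omega=\omega_{22}$ and $r=\|x_2\|$. The density of $(r,\rho)$ is proportional to $r^{m-1}w(\rho)\Psi$, where $\Psi=\exp\{(2\theta r\rho-r^2)/(2\omega)\}$. Integration by parts in $\rho$ gives
$$\iint g\,r^{m-1}w\Psi=\frac\theta\omega\iint Jr^m\Psi,\qquad \iint\frac{\varphi}{r}\,r^{m-1}w\Psi=\iint Jr^{m-2}\Big(m-1+\frac{\theta r\rho}{\omega}\Big)\Psi.$$
Since $\int_0^\infty\partial_r(r^{m-1}\Psi)\,dr=0$, the last integral equals $\omega^{-1}\iint Jr^m\Psi$. Therefore $\lambda_{12}\mathbb E[A\mid x_1]=\mathbb E[g(\rho)\mid x_1]$. Averaging over $x_1$, which is justified by (8) below, gives the stated mean.

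**Pointwise bounds.** By symmetry, take $\rho>0$. Put $\bar w(\rho)=\int_\rho^1w$. Integration by parts gives
$$(m-1)\bar w(\rho)=\frac{(1-\rho^2)w(\rho)}{\rho}-\int_\rho^1\frac{1-u^2}{u^2}w(u)\,du.$$
The last integral lies between $0$ and $(\rho^{-2}-1)\bar w(\rho)$, so
$$\frac{1-\rho^2}{m-2+\rho^{-2}}\le\frac{\rho\,\bar w(\rho)}{w(\rho)}\le\frac{1-\rho^2}{m-1}.\tag{6}$$
On the rejection region, $J=\bar w$ and $\hat\lambda_{12}A=\rho^2+(m-2)\rho\bar w/w$. By (6), this lies in $[F/(1+F),1]$.

Let $\rho_\alpha$ be the critical value of $\rho$. On $[0,\rho_\alpha]$ we have $J(\rho)=\frac{\alpha}{1-\alpha}\int_0^\rho w$. As $w$ decreases, $J/w$ increases there and is at least $-\rho g(\rho)$. Consequently,
$$0\le\varphi(\rho)\le(m-2)\frac{\bar w(\rho_\alpha)}{w(\rho_\alpha)}\le\frac{1-\rho_\alpha^2}{\rho_\alpha}.$$
The squared standard error of $\hat\lambda_{12}$ is $\mathrm{se}^2=r^2(1-\rho^2)/((m-1)\|x_1\|^2)$. The bounds on the two regions combine to
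$$A^2\le\frac1{\mathrm{se}^2\max(F,F_\alpha)}.$$

**Second moment.** There are independent $Z\sim N(0,1)$, $U^2\sim\chi^2_m$ and $V^2\sim\chi^2_{m-1}/(m-1)$, with $U,V>0$, such that
$$F=\frac{(\mu U+Z)^2}{V^2},\qquad \frac{|\lambda_{12}|}{\mathrm{se}}=\frac{|\mu|U}{V}\le\sqrt F+\frac{|Z|}{V}.\tag{7}$$
Since $\mathbb EV^{-2}\le3$, we obtain
$$\mathbb E(\lambda_{12}A)^2\le\min\left(2+\frac6{F_\alpha},\ \frac{3m\mu^2}{F_\alpha}\right).\tag{8}$$
∎

### Proof of Theorem 1

For $\alpha\le3/4$, the critical values satisfy
$$C^{-1}\log(1/\alpha)\le F_\alpha\le(m-1)\big(\alpha^{-2/(m-2)}-1\big).\tag{9}$$
The lower bound holds because two-sided Student critical values exceed the normal ones. For the upper bound, note that under the null hypothesis $\rho$ is one coordinate of a uniform point on the unit sphere in $\mathbb R^m$. The sum of two squared coordinates exceeds $u$ with probability $(1-u)^{(m-2)/2}$. Hence $\alpha\le(1-\rho_\alpha^2)^{(m-2)/2}$.

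Put $h_k=\log(1/\alpha_k)$ and $\nu_k=\mu^2m_k/h_k$. As $h_k\le m_k$, the $k$th critical value is within absolute constant factors of $h_k$. By (7), a test can fail to reject only if
$$|\mu|U\le|Z|+V\sqrt{F_\alpha}.\tag{10}$$
Markov's inequality for $(|Z|+V\sqrt{F_\alpha})^2/U^2$, together with (8), gives
$$\mathbb P(\text{test }k\text{ does not reject})\le C/\nu_k,\qquad \mathbb E(\lambda_{12}A_k)^2\le C\min(1,\nu_k).\tag{11}$$

Let $P_k=\mathbb P(\kappa\ge k)$. Since $\nu_k\to\infty$, the sequence $P_k$ decays faster than any geometric sequence, while $W_k\le4^k$. The event $\{\kappa\ge k\}$ is independent of batch $k$. By Minkowski's inequality,
$$\|\lambda_{12}D\|_{L^2}\le C\sum_kW_k\sqrt{P_k\min(1,\nu_k)}<\infty,\qquad \mathbb EN=\sum_km_kP_k<\infty.\tag{12}$$
Lemma 1 makes the mean telescope:
$$\lambda_{12}\mathbb ED=\sum_k\big(W_kP_k-W_{k+1}P_{k+1}\big)=1.$$
The power of each test is at least its level. Thus $P_k\le1/W_k$, which gives the uniform cost bound.

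Finally, let $\ell=z^\top x/\|z\|^2$ and $\mathrm{RSS}=\|x-\ell z\|^2$. Then
$$\hat\lambda_{23}=D\,\frac{z^\top y}{\|z\|^2}+(1-D\ell)\hat\beta_2.$$
Given all instrument and treatment values, this has mean $\beta_2+\beta_1D$ and variance
$$s^2\left(\frac{D^2}{\|z\|^2}+\frac{(1-D\ell)^2}{\mathrm{RSS}}\right).\tag{13}$$
Unbiasedness follows from (1). The variables $D$, $\ell$ and $\mathrm{RSS}$ are independent, with
$$\mathbb E\,\mathrm{RSS}^{-1}=\frac1{(n-3)\omega_{22}},\qquad \mathbb E(1-D\ell)^2=d+\frac{\omega_{22}\,\mathbb ED^2}{\|z\|^2}.$$
The law of total variance now gives (3). ∎

### Proof of Theorem 2(i)

**Lemma 2.** *Suppose that $h_l\le C_0(3/2)^{l-k}h_k$ for all $l\ge k$. Let $k^*$ be the first index with $\nu_k\ge1$. Then*
$$\lambda_{12}^2\mathbb ED^2\le CW_{k^*},\qquad \mathbb EN\le C\sum_{k\le k^*}m_k/W_k,$$
*where $C$ depends only on $C_0$.*

*Proof.* The assumption gives $\nu_l\ge C_0^{-1}(4/3)^{l-k}\nu_k$ for $l\ge k$. For $k\le k^*$, we have $W_k\sqrt{P_k}\le\sqrt{W_{k^*}}$, and the numbers $\sqrt{\min(1,\nu_k)}$ have a bounded sum. For $k>k^*$, (11) gives
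$$P_k\le W_{k^*}^{-1}\prod_{j=k^*}^{k-1}\frac{C}{\nu_j}\le C\,W_{k^*}^{-1}\,64^{-(k-k^*)},$$
while $W_k\le4^{k-k^*}W_{k^*}$. Insert these bounds into (12). ∎

For a profile, the chosen levels lie in $[1-2^{-\delta},3/4]$. Hence $h_k$ is bounded above and away from zero. This suffices for (9) to give (11), so the proofs of Theorem 1 and Lemma 2 apply, with constants depending on $\delta$, even if a few levels fall below $(k+2)^{-2}$. Moreover, $W_k=K(2^k)/K(1)$ and $2^{k^*}\le C\mu^{-2}$ for $|\mu|\le1$. The monotonicity properties of $K$ yield
$$W_{k^*}\le CK(\mu^{-2}),\qquad \sum_{k\le k^*}\frac{2^k}{K(2^k)}\le C\left(1+\int_1^{\mu^{-2}}\frac{du}{K(u)}\right).$$
By (3), $R\le C(1+d)=C\lambda_{12}^2\mathbb ED^2$, which completes the proof. ∎

### A Reduction for the Lower Bounds

Consider any unbiased plan, and fix $\lambda_{23}$ and $\Omega$. Rescale so that $\omega_{11}=\omega_{22}=1$ and $\lambda_{12}=\mu$. This does not change $R$. The numbers $\beta_2$ and $s$ do not depend on $\mu$. Put
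$$G=\frac{z^\top(y-\beta_2x)}{s\|z\|},\qquad T=\frac{\|z\|}{s}(\hat\lambda_{23}-\beta_2).$$

For fixed $\mu\ne0$, $\beta_2$ and $s$, every $\beta_1\in\mathbb R$ defines a distribution in Model 1. In this family, $G\sim N(\beta_1\|z\|/s,1)$. It is independent of $x$, of the component of $y-\beta_2x$ orthogonal to $z$, of the stream of partial samples and of the random numbers. The joint law of the latter does not involve $\beta_1$. Unbiasedness says that $\mathbb E[\mu T]=\mathbb EG$ for all $\beta_1$. By completeness of the normal location family,
$$\mathbb E[\mu T\mid G]=G\quad\text{almost surely}.\tag{14}$$

Let $Q_\mu$ be the law with $\beta_1=0$, which we also define for $\mu=0$. The actual law has $\beta_1=-\mu\omega_{23}$, and under it $\mathbb E(\mu T)^2=R+O(\mu^2)$. For fixed $L$, the density of $Q_\mu$ with respect to the actual law is $1+O(|\mu|)$ on $\{|G|\le L\}$. Hence, for $0<|\mu|\le1$,
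$$\begin{aligned}\mathbb E_{Q_\mu}[(\mu T)^2;|G|\le L]&\le(1+O(|\mu|))\,(R+O(\mu^2)),\\ \mathbb E_{Q_\mu}[N;|G|\le L]&\le(1+O(|\mu|))\,\mathbb EN.\end{aligned}\tag{15}$$

After $t$ partial samples, the likelihood ratio of $Q_\mu$ to $Q_0$ is $\exp(\mu S_t-\mu^2I_t/2)$, where
$$S_t=z^\top x+\sum_{i\le t}X_1^{(i)}X_2^{(i)},\qquad I_t=\|z\|^2+\sum_{i\le t}\big(X_1^{(i)}\big)^2.$$
Conditioning on an event determined by $G$ leaves this ratio unchanged. Under $Q_0$, the plan need not stop.

### Proof of Theorem 2(ii) and Corollary 1

In this proof, all $Q_\mu$ are conditioned on $1\le G\le2$, and $\mathbb E_\mu$ denotes their expectations. Put $\mu_j=2^{-j}$ and $K_j=K(4^j)$. By (14) and (15),
$$\mathbb E_{\mu_j}|T|\ge2^j,\qquad \mathbb E_{\mu_j}T^2\le C4^jK_j.$$
For $j\ge0$, define
$$\tau_j=\inf\{t\ge0:\max(S_t^2,I_t)>4^j\},\qquad q_j=Q_0(\tau_j\le N),$$
and set $\tau_{-1}=0$, $q_{-1}=1$. Before time $\tau_j$, the likelihood ratio lies in $[e^{-3/2},e]$ for every $|\mu|\le\mu_j$. Since $I_t$ has independent $\chi^2_1$ increments, $\mathbb E_\mu\tau_j\le C4^j$.

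**Step 1: unbiasedness forces long runs under $Q_0$.** Let $H_j=\{\tau_{j-1}\le N<\tau_j\}$. For $0\le j\le k$, two changes of measure and the Cauchy–Schwarz inequality give
$$\mathbb E_{\mu_k}[|T|;H_j]\le C\sqrt{q_{j-1}\,\mathbb E_0[T^2;H_j]}\le C\sqrt{q_{j-1}\,\mathbb E_{\mu_j}T^2}\le C2^j\sqrt{q_{j-1}K_j}.$$
The remaining event is $\{\tau_k\le N\}$. For $k\ge1$, a change of measure at time $\tau_{k-1}$ gives
$$Q_{\mu_k}(\tau_k\le N)\le e\,q_{k-1}+r_k,\qquad r_k=Q_{\mu_k}(\tau_{k-1}=\tau_k).$$
If $\tau_{k-1}=\tau_k$, then either $\max(S_0^2,I_0)>4^k$, or some sample up to time $\tau_{k-1}$ has $|X_1X_2|\ge2^{k-1}$ or $X_1^2\ge3\cdot4^{k-1}$. These variables have exponential tails, uniformly in $|\mu|\le1$. Wald's identity therefore gives $r_k\le C4^k\exp(-2^k/C)$.

Applying Cauchy–Schwarz on $\{\tau_k\le N\}$ and summing, we find
$$2^k\le C\sum_{j=0}^k2^j\sqrt{q_{j-1}K_j}+C2^k\sqrt{K_kr_k}.$$
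Because $K_k\le16^kK(1)$, the last term is at most $2^{k-1}$ for large $k$. It can thus be dropped after enlarging $C$, the finitely many small $k$ being covered by the term $j=0$. Using $K_j/K_k\le4^{-\delta(k-j)}$, we get
$$\frac{2^k}{\sqrt{K_k}}\le C\sum_{j=0}^k2^{-\delta(k-j)}\,2^j\sqrt{q_{j-1}}.$$
Young's convolution inequality yields, for every $l\ge0$,
$$\sum_{k=0}^l\frac{4^k}{K_k}\le C\Big(1+\sum_{j=0}^{l}4^jq_j\Big).\tag{16}$$

**Step 2: these runs are also paid for under $Q_\mu$.** Choose $l$ with $\mu_{l+1}<|\mu|\le\mu_l$, and let $\sigma=\min(N,\tau_l)$. On every path,
$$\sum_{j=0}^l4^j\mathbf 1\{\tau_j\le N\}\le\tfrac43\max_{t\le\sigma}\max(S_t^2,I_t).$$
Under $Q_0$, the process $S_t$ is a martingale, and Wald's identities give $\mathbb E_0S_\sigma^2=\mathbb E_0I_\sigma=\|z\|^2+\mathbb E_0\sigma$. By Doob's inequality, the right side of (16) is at most $C(1+\mathbb E_0\sigma)$. Furthermore,
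$$\mathbb E_0\sigma=\sum_{t\ge0}Q_0(t<N,\ t<\tau_l)\le e^{3/2}\,\mathbb E_\mu N\le C\,\mathbb EN$$
by (15). Since $\int_1^{\mu^{-2}}du/K(u)\le3\sum_{k\le l}4^k/K_k$, part (ii) follows.

Necessity in Corollary 1 is immediate from (ii). For sufficiency, the plan in (i) has $\mathbb EN\le MK(1)\sum_k2^k/K(2^k)$ for all parameters. This series converges whenever the integral does. ∎

### Proof of Theorem 3(i)

Fix $L>c$ and $\epsilon\in(0,1)$. Put $B=\{|G|\le L\}$ and $\mu_k=\epsilon^{2k}$. The events
$$H_k=B\cap\{N<\infty,\ \epsilon\le\mu_k|T|<1/\epsilon\},\qquad k\ge1,$$
are disjoint. Let $p_k=Q_{\mu_k}(H_k)$ and $q_k=Q_0(H_k)$.

We first bound $p_k$ from below. Work under $Q_{\mu_k}$, and set $Y=\mu_kT$ and $f=\operatorname{sign}(G)\max(|G|,c)\mathbf 1_B$. On $H_k$,
$$2fY\le Y^2+f^2=Y^2+c^2+(G^2-c^2)_+.$$
On $B\setminus H_k$, we have $|fY|\le L\epsilon(1+Y^2)$. By (14) and (15), as $k\to\infty$,
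$$2\mathbb E[fG]=2\mathbb E[fY]\le K+c^2p_k+\mathbb E(G^2-c^2)_++2L\epsilon(1+K)+o(1).$$
By (4), $\mathbb E[fG]\to K$ as $L\to\infty$, and $K-\mathbb E(G^2-c^2)_+=c^2\Gamma(K)$. Given $\zeta>0$, we can therefore choose $L$ and then $\epsilon$ so that $\liminf_kp_k\ge\Gamma(K)-\zeta$.

We may assume that $\mathbb EN$ is finite for small $\mu$. By Wald's identity, the Kullback–Leibler divergence of the stopped data under $Q_{\mu_k}(\cdot\mid B)$ from those under $Q_0(\cdot\mid B)$ is
$$\tfrac12\mu_k^2\big(\|z\|^2+\mathbb E_{Q_{\mu_k}}[N\mid B]\big).$$
The data processing inequality for the event $H_k$ then gives
$$\tfrac12\mu_k^2\big(\|z\|^2+\mathbb E_{Q_{\mu_k}}[N;B]\big)\ge p_k\log\frac{Q_0(B)}{q_k}-\log2.$$
Since $\sum_kq_k\le1$, we have $q_k\le1/k$ infinitely often. Also, $\log k\sim\log\log(1/\mu_k)$. With (15), this shows $\bar N\ge2(\Gamma(K)-\zeta)$. Let $\zeta\downarrow0$. ∎

### Proof of Theorem 3(ii)

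**Lemma 3.** *For every $\eta>0$, there is a procedure using only partial samples that has $\bar N\le2+\eta$ and whose output satisfies $\mathbb ED=1/\lambda_{12}$ and $\lambda_{12}^2\operatorname{Var}(D)\le\eta$ throughout Model 1.*

*Proof.* Consider first the doubling plan with $\alpha_k=(k+2)^{-2}$. Here $W_k\le2$, and Lemma 2 applies with $C_0=2$. If $k^*\ge1$, then $2^{k^*}M\mu^2<4\log(k^*+1)$, so that $k^*\le C\log(16+1/(M\mu^2))$. Hence there is an absolute constant $C_1$ with
$$\lambda_{12}^2\mathbb ED^2\le C_1,\qquad \mathbb EN\le C_1\left(M+\mu^{-2}\log\log\Big(16+\frac1{M\mu^2}\Big)\right).\tag{17}$$

We choose $M$ by a preliminary search. Fix $\epsilon\in(0,1)$. For $j\ge2$, test the first $t_j=\lceil4(1+\epsilon)^j\rceil$ partial samples at level $\epsilon^2j^{-1-\epsilon}$. Let $\tau$ be the sample size at the first rejection. By (9), the critical values are at most $(2+o(1))(1+\epsilon)\log\log t_j$. In particular, $\tau$ is almost surely finite when $\mu\neq0$.

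Let $t_\mu=2(1+\epsilon)^2\mu^{-2}\log\log(1/|\mu|)$ and $\vartheta=(1+\epsilon)^{-1/4}$. For small $\mu$ and all $t_j\ge t_\mu$, the critical value is at most $\vartheta^2\mu^2t_j$. By (10), non-rejection then requires one of
$$|U/\sqrt{t_j}-1|,\qquad |V-1|,\qquad |Z|/(|\mu|\sqrt{t_j})$$
to be at least $(1-\vartheta)/3$. By Markov's inequality for fourth moments, this has probability at most $C_\epsilon(\mu^2t_j)^{-2}$. Summing over the geometric grid gives
$$\mathbb E\tau\le(1+\epsilon)t_\mu+o(\mu^{-2}).$$

The levels sum to at most $\epsilon$. One partial sample has divergence $\mu^2/2$ from the null hypothesis. Pinsker's inequality therefore gives $\mathbb P(\tau\le\epsilon^2\mu^{-2})\le2\epsilon$.

Now average the outputs of $L=\lceil C_1/\eta\rceil$ fresh runs of the doubling plan with $M=4+\lfloor\epsilon\tau\rfloor$. Given $\tau$, the average has mean $1/\lambda_{12}$ and variance at most $\eta/\lambda_{12}^2$. Except with probability $2\epsilon$, we have $M\mu^2\ge\epsilon^3$. By (17), the total cost satisfies
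$$\bar N\le2(1+\epsilon)^3(1+LC_1\epsilon)+2LC_1\epsilon.$$
This is at most $2+\eta$ for small $\epsilon$. ∎

Below, $D$ is the output of Lemma 3 with a small tolerance $\eta'$. Given the initial data, we draw $\xi\sim\text{Bernoulli}(p)$ and request partial samples only if $\xi=1$.

**A plan for given $\lambda_{23}$ and $\Omega$.** Let the constants $\beta_2^\circ,s^\circ$ be the corresponding values of $\beta_2,s$. Set
$$a=\frac{z^\top(y-\beta_2^\circ x)}{\|z\|^2},\qquad p=\min\Big(1,\frac{\|z\||a|}{c\,s^\circ}\Big),\qquad \hat\lambda_{23}=\beta_2^\circ+\frac\xi p\,aD.$$
Under every parameter, $\mathbb Ea=\lambda_{12}(\lambda_{23}-\beta_2^\circ)$, so the plan is unbiased throughout Model 1. At the given $\lambda_{23}$ and $\Omega$, the variable $G=\|z\|a/s$ is normal with variance one and mean $O(\mu)$. Thus
$$R\le(1+\eta')\,\mathbb E\big[|G|\max(|G|,c)\big]\to(1+\eta')K,\qquad \mathbb Ep\to\Gamma(K).$$
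The second limit gives $\bar N\le(2+\eta')\Gamma(K)$.

**A plan for all $\lambda_{23}$ and $\Omega$.** Let $\mathrm{se}_1$ be the usual standard error of $\hat\beta_1$. Set
$$p=\min\Big(1,\frac{|\hat\beta_1|}{c\,\mathrm{se}_1}\Big),\qquad \hat\lambda_{23}=\hat\beta_2+\frac\xi p\,\hat\beta_1D.$$
This plan is unbiased by (1). Normal regression theory gives
$$\hat\beta_1=\beta_1+\frac{sHZ}{\|z\|},\qquad \mathrm{se}_1=\frac{sHV_n}{\|z\|},\qquad H^2=1+\frac{\|z\|^2\ell^2}{\mathrm{RSS}},$$
where $H$, $Z\sim N(0,1)$ and $V_n^2\sim\chi^2_{n-2}/(n-2)$ are independent. As $\mu\to0$, we have $\beta_1\to0$ and $\mathbb EH^2\to(n-2)/(n-3)$. The second moment of $\hat\beta_2$ stays bounded, while $v_0\to\infty$. Using $\hat\beta_1^2/p=|\hat\beta_1|\max(|\hat\beta_1|,c\,\mathrm{se}_1)$, we obtain
$$\bar R\le(1+\eta')\frac{n-2}{n-3}\,\mathbb E\big[|Z|\max(|Z|,cV_n)\big],\qquad \bar N\le(2+\eta')\,\mathbb E\min\Big(1,\frac{|Z|}{cV_n}\Big).$$
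These bounds do not depend on the parameters. As $n\to\infty$, they tend to $(1+\eta')K$ and $(2+\eta')\Gamma(K)$. Choosing $\eta'$ small proves both claims. ∎

### Proof of Theorem 4

The cost bound follows from Example 1. Let $e'$, $e''$ and $\bar e$ be the relative errors of $D'$, $D''$ and $\bar\lambda_{12}$. They are independent and centered, and
$$\lambda_{12}\tilde D-1=-e'e''-(1+e')(1+e'')\bar e.$$
Hence $\mathbb E\tilde D=1/\lambda_{12}$. With $d_n=\operatorname{Var}(e')=O(n^{-3/4})$,
$$n\lambda_{12}^2\operatorname{Var}(\tilde D)=nd_n^2+(1+d_n)^2\,n\operatorname{Var}(\bar e)\longrightarrow\frac1{(1+\gamma)\mu^2}.$$

The variable $\tilde D$ uses no outcomes. Given all instrument and treatment values, $\tilde\lambda_{23}$ therefore has mean $\beta_2+\beta_1\tilde D$ and variance (13) with $\tilde D$ in place of $D$. In particular, it is unbiased.

The residual sum $\mathrm{RSS}$ is independent of $(\tilde D,\ell)$. Moreover, $\mathbb E(1-\tilde D\ell)^2\to0$, because both slopes converge in $L^4$ while the independent factors $D',D''$ converge in $L^2$. It follows that
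$$n\operatorname{Var}(\tilde\lambda_{23})\longrightarrow\frac{s^2}{\omega_{11}\lambda_{12}^2}+\frac{\omega_{23}^2}{\omega_{22}^2}\cdot\frac1{(1+\gamma)\mu^2},\tag{18}$$
which equals (5).

For the last claim, the likelihood factors into that of $X_{12}$ and that of $X_3$ given $X_{12}$ [1]. Per complete sample, the limiting information is $\operatorname{Var}(X_{12})/s^2$ for $(\beta_1,\beta_2)$ and $(1+\gamma)\omega_{11}/\omega_{22}$ for $\lambda_{12}$. These blocks are orthogonal to each other and to the variance parameters. By (1), the gradient of $\lambda_{23}$ in $(\beta_1,\beta_2,\lambda_{12})$ is $(1/\lambda_{12},\,1,\,-\beta_1/\lambda_{12}^2)$. The two blocks thus contribute exactly the two terms of (18) to the Cramér–Rao bound. ∎
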